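# AN INTERIOR-POINT METHOD FOR PSEUDO-CONVEX FUNCTIONS OF FEW LINEAR FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a black-box pseudo-convex function of $k$ linear forms over a compact convex set with an $m$-self-concordant barrier. Convex fractional programs are an example with $k=2$. We describe a method of centers that, started near the analytic center, reaches accuracy $\epsilon$ relative to the feasible set with $O(k\log(2m/\epsilon))$ evaluations of the objective and $O((k+\sqrt{km})\log(2m/\epsilon))$ Newton steps. We then consider all methods that have only local information about the barrier and the objective and that never try an infeasible point. For these methods, for normalized Lipschitz objectives, $m\ge3600$ and $\epsilon\le m^{-3}$, the optimal worst-case number of steps is $\Theta(\sqrt{m\min\{k,m\}}\,\log(1/\epsilon))$. In the same model, convex objectives need only $O(\sqrt m\log(1/\epsilon))$ steps.

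## 1. Introduction

A linear function can be minimized over a convex set with an $m$-self-concordant barrier in $O(\sqrt m)$ Newton steps per digit of accuracy [15]. In the 1990s, interior-point methods were extended to fractional objectives, which are not convex [6, 7, 16, 13]. The analysis of Freund and Jarre [6] for the objective $x_2/x_1$ has an unusual feature. It measures progress by the area of a planar set that contains the first two components of every optimal point. This area shrinks by a factor $1-1/(80m)$ per step. Freund and Jarre also announced that the dependence on $m$ can be lowered to $\sqrt m$; for a reduction to a convex program, see [8]. Thus this particular pseudo-convex function costs no more than a linear one.

An argument based on area suggests that the formula for the objective matters less than the fact that it has two arguments. This leads to the question treated here. *What does pseudo-convexity cost an interior-point method if the objective is an arbitrary pseudo-convex function of two, or of $k$, linear forms?*

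### 1.1. The problem

Let $\mathcal S\subset\mathbb R^n$ be a compact convex set with nonempty interior $\mathcal S^\circ$, and let $\phi$ be an $m$-self-concordant barrier for $\mathcal S$, where $m\ge1$. We wish to minimize a continuous function $f:\mathcal S^\circ\to\mathbb R$. Set
$$\mathcal L(x):=\{u\in\mathcal S^\circ\mid f(u)<f(x)\}.$$
We call $f$ *pseudo-convex* if every set $\mathcal L(x)$ is convex and
$$x+t(u-x)\in\mathcal L(x)\quad\text{for all }u\in\mathcal L(x),\ 0<t\le1.\tag{1.1}$$
Such functions are also called semistrictly quasi-convex. They include the differentiable pseudo-convex functions of [12], convex functions, and maxima of finitely many linear fractions with positive denominators.

We say that $f$ has *rank at most $k$* if $f(x)$ depends only on $Ex$ for some $k\times n$ matrix $E$. Our method needs $k$, but not $E$. Besides $x_2/x_1$, examples are the maximum of any finite number of fractions in the same $k$ forms, and the negative of a pseudo-concave utility of $k$ linear criteria.

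Finally, $f$ is *normalized* if it satisfies the affinely invariant Lipschitz condition
$$|f(u)-f(v)|\le t\quad\text{whenever}\quad u-v\in t(\mathcal S-\mathcal S),\ t\ge0.\tag{1.2}$$

### 1.2. Results

Our algorithm evaluates $f$ at $O(k\log(2m/\epsilon))$ points and takes $O((k+\sqrt{km})\log(2m/\epsilon))$ Newton steps (Theorem 4.1). To say in what sense the second bound is optimal, we need a model of computation.

Let $\mathcal P(k,m)$ be the class of all problems above, in any dimension, with a normalized pseudo-convex objective of rank at most $k$. Each problem comes with a starting point $x^{(0)}$ near the analytic center, in the sense of (2.4). A *call* at $x\in\mathcal S^\circ$ returns the restrictions of $\phi$ and $f$ to the ellipsoid
$$\mathcal E(x):=\{x+h\mid h^T\nabla^2\phi(x)h\le1/4\}.$$
An *interior method* makes calls at points $x^{(0)},x^{(1)},\dots$, each chosen on the basis of the earlier answers. On every problem of the class, all of these points must lie in $\mathcal S^\circ$. There is no other restriction on directions, step lengths or arithmetic work. Let $N(k,m,\epsilon)$ be the least worst-case number of calls with which an interior method reaches a point with $f(x)\le\inf f+\epsilon$.

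**Theorem 1.1.** *For $k\ge1$, $m\ge3600$ and $0<\epsilon\le m^{-3}$,*
$$N(k,m,\epsilon)=\Theta\Big(\sqrt{m\min\{k,m\}}\,\log\frac1\epsilon\Big),$$
*with absolute constants. The same holds if the class is restricted to continuously differentiable objectives that are pseudo-convex in the classical sense.*

In this model, convex objectives of any rank need only $O(\sqrt m\log(1/\epsilon))$ calls (Proposition 4.3). Hence the convex rate extends to all pseudo-convex objectives of rank $k$ exactly when $k$ is bounded. Without a bound on the rank, the linear dependence on $m$ found in [6] is the true order.

### 1.3. Earlier work

The methods in [7, 16, 13] handle several fractions, but they need explicit formulas and barriers for the level sets. Bisection [1] also needs a description of the level sets.

For a black-box objective, one can run a cutting-plane method [18, 11] in $\mathbb R^n$, at a cost of order $n$ steps per digit. If $E$ is known, one can instead run it in $\mathbb R^k$ and solve a convex program over $\mathcal S$ for each cut. This takes on the order of $k\sqrt m\log^2(1/\epsilon)$ Newton steps for small $\epsilon$, and we know of no better earlier bound that is independent of $n$. For $k\le m$, Theorem 4.1 saves a factor $\sqrt k\log(1/\epsilon)$.

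The volumetric function and the rule for adding and deleting cuts used below are due to Vaidya [18]; see also Anstreicher [2]. The constant matrix inside the determinant is taken from Lee, Sidford and Wong [11]. Cutting planes and interior-point steps were combined for convex problems by Dong et al. [3]. In our method, the volumetric function is added to $\phi$ with weight $m/k$, and each recentering takes $O(\sqrt{m/k})$ steps. The lower bound reveals a vertex of a cube one sign at a time, an idea familiar from convex body chasing [4].

### 1.4. Outline

Section 2 lists the facts and assumptions that we use. Section 3 states the method and analyzes one iteration. The upper bounds are proved in Section 4, and the lower bound in Section 5. Section 6 discusses the limits of the results.

### 1.5. Notations

For symmetric matrices, $M\le M'$ means that $M'-M$ is positive semidefinite. We write $\|h\|_M=(h^TMh)^{1/2}$. The norm $\|\cdot\|_x$ is the one induced by $\nabla^2\phi(x)$, and $\|\cdot\|_x^*$ is its dual.

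## 2. Self-concordant functions and basic assumptions

### 2.1. Known results

A convex $C^3$ function $\phi$ on $\mathcal S^\circ$ is an *$m$-self-concordant barrier* if it tends to infinity at the boundary and its derivatives along every line satisfy
$$|\phi'''|\le2(\phi'')^{3/2},\qquad|\phi'|\le\sqrt{m\phi''}.$$
The following facts can be found in [15, Chapter 2] and [14, Chapter 4]. Let $x\in\mathcal S^\circ$. If $t=\|h\|_x<1$, then
$$x+h\in\mathcal S^\circ,\qquad(1-t)^2\nabla^2\phi(x)\le\nabla^2\phi(x+h)\le(1-t)^{-2}\nabla^2\phi(x).\tag{2.1}$$
For $u\in\mathcal S^\circ$, set $D(u,x):=\phi(u)-\phi(x)-\nabla\phi(x)^T(u-x)$ and $t=\|u-x\|_x$. Then
$$D(u,x)\ge t-\log(1+t),\qquad(\nabla\phi(u)-\nabla\phi(x))^T(u-x)\ge\frac{t^2}{1+t}.\tag{2.2}$$
For $u\in\mathcal S$ and $0<\epsilon<1$,
$$\nabla\phi(x)^T(u-x)\le m,\qquad\phi((1-\epsilon)u+\epsilon x)\le\phi(x)+m\log(1/\epsilon).\tag{2.3}$$

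### 2.2. The starting point

We assume that
$$\lambda:=\|\nabla\phi(x^{(0)})\|^*_{x^{(0)}}\le10^{-9}.\tag{2.4}$$
Three Newton steps achieve this from a point with $\lambda\le1/16$. The analytic center $x_\star$ satisfies $\|x_\star-x^{(0)}\|_{x^{(0)}}\le\lambda/(1-\lambda)$, and $\|u-x_\star\|_{x_\star}\le m+2\sqrt m$ for all $u\in\mathcal S$ [14]. With (2.1), this gives
$$\|u-x^{(0)}\|_{x^{(0)}}\le4m\quad\text{for all }u\in\mathcal S.\tag{2.5}$$
If $\|h\|_x\le1$, then $x\pm h\in\mathcal S$, so that $\|h\|_{x^{(0)}}\le4m$. Therefore,
$$\nabla^2\phi(x^{(0)})\le16m^2\,\nabla^2\phi(x)\quad\text{for all }x\in\mathcal S^\circ.\tag{2.6}$$

### 2.3. Access to the objective

A *normal* at $x$ is a vector $a\ne0$ with $a^T(u-x)\ge0$ for all $u\in\mathcal L(x)$. An *evaluation* of $f$ at $x$ returns $f(x)$, together with either the information that $x$ is optimal or a normal in the row space of $E$. In the classical differentiable case, $a=-\nabla f(x)$ will do.

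If $x$ is not optimal, the row space condition is automatic. Indeed, let $Eh=0$, $x\pm h\in\mathcal S^\circ$ and $u\in\mathcal L(x)$. Then $x+t(u-x)\pm h\in\mathcal L(x)$ for small $t>0$, and $t\to0$ gives $a^Th=0$. By (1.1), both optimality and the normals are determined by $\mathcal L(x)\cap\mathcal E(x)$. Hence one call supplies an evaluation.

## 3. A method of centers

### 3.1. The centering function

We set
$$w:=\max\{1,m/k\},\qquad\gamma:=10^{-10},\qquad\beta:=10^{-4},\qquad H_0:=\frac{\nabla^2\phi(x^{(0)})}{16wm^2}.$$
The method maintains a finite set of *cuts* $s_i(x)=a_i^Tx-b_i$, $i\in I$, whose normals $a_i$ span a space of dimension at most $k$. On the domain
$$\mathcal D:=\{x\in\mathcal S^\circ\mid s_i(x)>0\text{ for all }i\in I\}$$
we define the following functions of $x$:
$$\bar a_i:=\frac{a_i}{s_i},\qquad H:=H_0+\sum_i\bar a_i\bar a_i^T,\qquad\sigma_i:=\bar a_i^TH^{-1}\bar a_i,\qquad Q:=\sum_i\sigma_i\bar a_i\bar a_i^T,$$
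$$V:=\tfrac12\log\det(H_0^{-1}H),\qquad F:=\phi+wV,\qquad B:=\nabla^2\phi+2wQ.$$
The function $V$ takes over the role that the area plays in [6]. The matrix $B$ replaces $\nabla^2F$ in the Newton steps. Finally, let
$$\rho(x):=\min\{\gamma,\ \min_i\sigma_i(x)\},\qquad\theta(x):=\min\{1,\sqrt{w\rho(x)}\}.$$
We call $x\in\mathcal D$ *centered* if $\|\nabla F(x)\|_{B(x)^{-1}}\le\beta\theta(x)$. By (2.4), $x^{(0)}$ is centered for $I=\emptyset$.

### 3.2. The method

**Algorithm 3.1.**

0) Set $x=x^{(0)}$, $I=\emptyset$ and $T=\lfloor\gamma^{-1}k\log(200m/\epsilon)\rfloor+1$.

While fewer than $T$ cuts have been added, do:

1) Set $\rho=\rho(x)$ and $\theta=\theta(x)$.

2) If $\rho<\gamma$, delete one cut with $\sigma_i(x)=\rho$. Otherwise, evaluate $f$ at $x$. If $x$ is reported optimal, stop. If a normal $a$ is returned, add the cut
$$s(u)=a^T(u-x)+\sqrt{a^TH(x)^{-1}a/(9\gamma)}.$$

3) Mark the functions of the new set of cuts by a tilde. Set
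$$d=\nabla\tilde F(x)-\nabla F(x),\qquad\Delta=40\sqrt w\,\rho,\qquad J=\lceil\Delta/(\beta\theta)\rceil,\qquad y_0=x.$$

4) For $j=1,\dots,J+5$, set
$$g_j=\nabla\tilde F(y_{j-1})-\max\{0,1-j/J\}\,d,\qquad y_j=y_{j-1}-\tilde B(y_{j-1})^{-1}g_j.$$
Then set $x=y_{J+5}$.

The output $\hat x$ is the evaluated point with the smallest value of $f$.

Step 4 removes the change $d$ of the gradient in $J$ equal portions and then takes five corrector steps.

### 3.3. Properties

The first lemma is standard for volumetric functions [18, 2, 11]. We include its short proof.

**Lemma 3.2.** *On $\mathcal D$, we have $\nabla V=-\sum_i\sigma_i\bar a_i$, $\sum_i\sigma_i\le k$, and*
$$\tfrac12B\le\nabla^2F\le\tfrac32B,\qquad B\ge w(H_0+Q).\tag{3.1}$$
*If every $s_i$ changes by a factor in $[e^{-\alpha},e^\alpha]$ between two points, then every $\sigma_i$ changes by a factor in $[e^{-4\alpha},e^{4\alpha}]$, and the new $Q$ lies between $e^{-6\alpha}Q$ and $e^{6\alpha}Q$.*

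**Proof.** Fix a direction $h$, and set $u_i=\bar a_i^Th$ and $P_{ij}=\bar a_i^TH^{-1}\bar a_j$. Differentiation along $h$ gives
$$V'=-\sum_i\sigma_iu_i,\qquad V''=3\sum_i\sigma_iu_i^2-2\sum_{i,j}P_{ij}^2u_iu_j.$$
The matrix $[P_{ij}^2]$ is positive semidefinite, and its $i$th row sum is $\bar a_i^TH^{-1}(H-H_0)H^{-1}\bar a_i\le\sigma_i$. Hence $Q\le\nabla^2V\le3Q$, which gives the first part of (3.1). The second part follows from (2.6). Next, $\sum_i\sigma_i=\operatorname{trace}(H^{-1}(H-H_0))\le\operatorname{rank}(H-H_0)\le k$. For the last assertion, note that the new $H$ lies between $e^{-2\alpha}H$ and $e^{2\alpha}H$. □

**Lemma 3.3.** *Let $\rho>0$ and $\theta=\min\{1,\sqrt{w\rho}\}$. Let $x\in\mathcal D$ satisfy $\sigma_i(x)\ge\rho/4$ for all $i$, and write $B=B(x)$.*

a) *If $\|h\|_B\le\theta/100$, then $x+h\in\mathcal D$ and*
$$\Big|\log\frac{s_i(x+h)}{s_i(x)}\Big|\le\frac{1.5\,\|h\|_B}{\sqrt{w\rho}}\quad\text{for all }i.$$

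b) *Let $c\in\mathbb R^n$ and $g=\nabla F(x)-c$. If $\|g\|_{B^{-1}}\le\theta/100$, then $y=x-B^{-1}g$ satisfies*
$$\|\nabla F(y)-c\|_{B(y)^{-1}}\le0.7\,\|g\|_{B^{-1}}.$$

c) *If $\|\nabla F(x)\|_{B^{-1}}\le\beta\theta$, then $F(x)\le\inf_{\mathcal D}F+1$.*

**Proof.** Let $\|h\|_B\le\theta/100$. Then $\|h\|_x\le0.01$. Since $B\ge2w\sigma_i\bar a_i\bar a_i^T$, we also have
$$|\bar a_i^Th|\le\sqrt{2/(w\rho)}\,\|h\|_B\le\sqrt2/100.$$
This proves a). By (2.1) and Lemma 3.2 with $\alpha=0.015$, it follows that
$$e^{-0.09}B\le B(x+h)\le e^{0.09}B,\qquad0.45B\le\nabla^2F(x+h)\le1.65B.\tag{3.2}$$

For b), let $M$ be the mean of $\nabla^2F$ over the segment $[x,y]$. Then $\nabla F(y)-c=g-MB^{-1}g$. By (3.2), the $B^{-1}$-norm of this vector is at most $0.65\|g\|_{B^{-1}}$, and $0.65e^{0.045}<0.7$.

For c), (3.2) gives $F(x+h)-F(x)\ge-\beta\theta\|h\|_B+0.225\|h\|_B^2$ on the ellipsoid $\|h\|_B\le\theta/100$. The right-hand side exceeds $-1$ on this ellipsoid and is positive on its boundary. The claim follows because $F$ is convex. □

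Next, we examine the effect of a single cut at a fixed point $x$.

**Lemma 3.4.** *Let $I^+$ consist of $I$ and one more cut, with scaled normal $\bar a$. Mark the quantities of $I^+$ by a superscript $+$, and set $\nu:=\bar a^TH^{-1}\bar a$ and $G:=H_0+Q$.*

a) *We have $V^+-V=\frac12\log(1+\nu)$ and $(1-\nu)\sigma_i\le\sigma_i^+\le\sigma_i$ for $i\in I$. The additional cut has $\sigma^+=\nu/(1+\nu)$.*

b) *Suppose that $0<\rho\le\gamma$, $\nu\le9\rho$, and $\sigma_i\ge\rho$ for all $i\in I$. Then*
$$\|\nabla V^+-\nabla V\|_{G^{-1}}\le36\rho,\qquad H_0+Q^+\ge0.99G,\qquad0.99B\le B^+\le1.01B.$$

**Proof.** The rank-one update formulas give the two identities in a), as well as $\sigma_i^+=\sigma_i-\delta_i$, where
$$\delta_i=\frac{(\bar a_i^TH^{-1}\bar a)^2}{1+\nu}\le\nu\sigma_i,\qquad\sum_{i\in I}\delta_i\le\nu.$$
This proves a).

Under the assumptions of b), $H\le G/\rho$, and hence $\bar a\bar a^T\le\nu H\le9G$. We have $\nabla V^+-\nabla V=\sum_i\delta_i\bar a_i-\sigma^+\bar a$. For every $h$,
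$$\Big|\sum_i\delta_i\bar a_i^Th\Big|\le\Big(\sum_i\delta_i\Big)^{1/2}\Big(\sum_i\delta_i(\bar a_i^Th)^2\Big)^{1/2}\le\nu\|h\|_G,\qquad\sigma^+|\bar a^Th|\le3\nu\|h\|_G.$$
Since $4\nu\le36\rho$, the first estimate follows. The other two follow from $(1-\nu)Q\le Q^+\le Q+9\nu G$ and $wG\le B$. □

We can now analyze a complete iteration.

**Theorem 3.5.** *Suppose that $x$ is centered at the start of an iteration that does not stop in step 2. Then all $y_j$ lie in the new domain, $J+5\le10\sqrt w$, and $\tilde x:=y_{J+5}$ is centered for the new set of cuts. Moreover,*
$$\tilde F(\tilde x)-F(x)\ge\begin{cases}4w\gamma&\text{if a cut is added,}\\-w\gamma&\text{if a cut is deleted.}\end{cases}\tag{3.3}$$

**Proof.** We apply Lemma 3.4 with the smaller of the two sets of cuts as $I$. For an addition, $\rho=\gamma$ and $\nu=9\gamma$. For a deletion, part a) shows that $\nu=\rho/(1-\rho)$ and that the remaining $\sigma_i$ are at least $\rho$. Thus part b) applies in both cases, and $\tilde\sigma_i(x)\ge0.99\rho$ for all cuts of the new set.

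Call a point $y$ of the new domain *near* if $|\log(s_i(y)/s_i(x))|\le0.01$ for all these cuts. By Lemmas 3.2 and 3.4, every near point satisfies
$$\tilde\sigma_i(y)\ge\rho/4,\qquad\tilde B(y)\ge0.9\,wG,\qquad\|d\|_{\tilde B(y)^{-1}}\le\frac{36w\rho}{\sqrt{0.9w}}\le\Delta.\tag{3.4}$$
By the choice of $\beta$ and $\gamma$,
$$(J+5)\beta\theta\le\Delta+6\beta\theta\le10^{-3}\sqrt{w\rho}.\tag{3.5}$$

Set $\lambda_j:=\|g_j\|_{\tilde B(y_{j-1})^{-1}}$. We show by induction that $\lambda_j\le4\beta\theta$ and that $y_j$ is near. Since $g_1=\nabla F(x)+d/J$, we have $\lambda_1\le1.01\beta\theta+\beta\theta$. Suppose that $y_0,\dots,y_{j-1}$ are near and that $\lambda_1,\dots,\lambda_j\le4\beta\theta$. By Lemma 3.3 a) and (3.5), $y_j$ lies in the domain, and each $\log s_i$ has changed by at most $0.006$ in total. So $y_j$ is near. Lemma 3.3 b) and (3.4) then give
$$\lambda_{j+1}\le0.7\lambda_j+\Delta/J\le4\beta\theta.$$

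In the last six steps, the coefficient of $d$ is zero. Therefore,
$$\|\nabla\tilde F(\tilde x)\|_{\tilde B(\tilde x)^{-1}}\le0.7^6\cdot4\beta\theta\le\beta\theta/2.$$
By (3.4), the new value of $\theta$ is at least $\theta/2$, so $\tilde x$ is centered. Furthermore,
$$J+5\le6+4\cdot10^5\max\{\sqrt w\rho,\sqrt\rho\}\le10\sqrt w.$$

Finally, convexity gives $\tilde F(y_j)-\tilde F(y_{j-1})\ge-(\lambda_j+\Delta)\lambda_j$. Summing and using (3.5), we obtain $\tilde F(\tilde x)\ge\tilde F(x)-4\cdot10^{-6}w\rho$. On the other hand, $\tilde F(x)-F(x)=\pm\frac w2\log(1+\nu)$. This is at least $4.4w\gamma$ for an addition and at least $-0.51w\gamma$ for a deletion, which proves (3.3). □

## 4. Convergence analysis

### 4.1. Objectives of rank at most $k$

The next theorem does not require (1.2).

**Theorem 4.1.** *Let $f$ be pseudo-convex of rank at most $k$, let (2.4) hold, and let $0<\epsilon<1$. Algorithm 3.1 stays in $\mathcal S^\circ$. It makes at most $T=O(k\log(2m/\epsilon))$ evaluations and takes at most*
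$$20\sqrt w\,T=O\big((k+\sqrt{km})\log(2m/\epsilon)\big)$$
*Newton steps. Its output satisfies*
$$f(\hat x)\le\sup_{v\in\mathcal S^\circ}f((1-\epsilon)u+\epsilon v)\quad\text{for all }u\in\mathcal S.\tag{4.1}$$
*In particular, $f(\hat x)\le\inf f+\epsilon$ if $f$ is normalized.*

**Proof.** There are no more deletions than additions, so the counts follow from Theorem 3.5. An addition occurs only when all $\sigma_i\ge\gamma$. By Lemma 3.2, we therefore always have $|I|\le k/\gamma+1\le2k/\gamma$.

Suppose that (4.1) fails for some $u$. Then $\hat x$ is not optimal, and all $T$ cuts have been added. By (3.3), the final function $F$ and the final iterate $x$ satisfy
$$F(x)\ge\phi(x^{(0)})+3w\gamma T.\tag{4.2}$$

The set $(1-\epsilon)u+\epsilon\mathcal S^\circ$ lies in $\mathcal L(y)$ for every evaluated point $y$. Hence all cuts are nonnegative on its closure. This closure contains the $\|\cdot\|_{x^{(0)}}$-ball of radius $\epsilon$ about $z:=(1-\epsilon)u+\epsilon x^{(0)}$. It follows that $s_i(z)\ge\epsilon\|a_i\|^*_{x^{(0)}}>0$. Thus $z\in\mathcal D$, and at $z$ we have
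$$\bar a_i^TH_0^{-1}\bar a_i\le16wm^2/\epsilon^2.$$
The matrix $H(z)-H_0$ has rank at most $k$. By the arithmetic-geometric mean inequality and $w\le m$,
$$V(z)\le\frac k2\log\Big(1+\frac{32wm^2}{\gamma\epsilon^2}\Big)\le k\log\frac{10^6m^{3/2}}\epsilon.$$

Lemma 3.3 c) gives $F(x)\le F(z)+1$. Combining this with (4.2), (2.3) and $1\le m\le wk$, we get
$$3w\gamma T\le1+m\log\frac1\epsilon+wk\log\frac{10^6m^{3/2}}\epsilon\le3wk\log\frac{200m}\epsilon.$$
This contradicts the choice of $T$. If $f$ is normalized and $u\in\mathcal S^\circ$, the right-hand side of (4.1) is at most $f(u)+\epsilon$. □

For $k=2$, the bound is $O(\sqrt m\log(2m/\epsilon))$. It applies to the fractional program of [6], and equally to every other pseudo-convex function of $x_1$ and $x_2$.

### 4.2. Two conceptual methods

The two methods below use all the information in a call, and we do not bound their arithmetic cost. The first covers the case $k>m$. Its proof is a Bregman version of the analysis of the ball-proximal point method [9]; see also [10].

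**Proposition 4.2.** *Let $f$ be normalized and pseudo-convex, of any rank, and let $0<\epsilon<1$. An interior method reaches accuracy $\epsilon$ with $O(m\log(2/\epsilon))$ calls.*

**Proof.** From $x$, move to a minimizer $x^+$ of $f$ on $\{u\mid D(u,x)\le1/12\}$. By (2.2), this set lies in $\mathcal E(x)$. The values of $f$ never increase.

Suppose that $f(z)<f(x^+)$. By (1.1), $D(\cdot,x)>1/12$ on the segment $(x^+,z]$. Hence $D(x^+,x)=1/12$ and $(\nabla\phi(x^+)-\nabla\phi(x))^T(z-x^+)\ge0$. Therefore,
$$D(z,x)-D(z,x^+)=D(x^+,x)+(\nabla\phi(x^+)-\nabla\phi(x))^T(z-x^+)\ge\tfrac1{12}.$$
Take $z=(1-\epsilon)u+\epsilon x^{(0)}$ with $u\in\mathcal S^\circ$. By (2.3)–(2.5), $D(z,x^{(0)})\le m(1+\log(1/\epsilon))$. After more than $12m(1+\log(1/\epsilon))$ steps, the current value is thus at most $f(z)\le f(u)+\epsilon$. □

The second bound is known in the form of proximal path-following [17]. We verify it in our model for the sake of comparison.

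**Proposition 4.3.** *Let $f$ be normalized and convex, of any rank, and let $0<\epsilon<1$. An interior method reaches accuracy $\epsilon$ with $O(\sqrt m\log(2m/\epsilon))$ calls.*

**Proof.** The minimizer $x=x(\eta)$ of $\phi+\eta f$ satisfies
$$\nabla\phi(x)^T(u-x)+\eta(f(u)-f(x))\ge0\quad\text{for all }u\in\mathcal S^\circ.\tag{4.3}$$
By (2.3), $f(x)\le\inf f+m/\eta$. Let $\eta'=(1+1/(4\sqrt m))\eta$ and $h=x(\eta')-x$. Applying (4.3) at both points and eliminating $f$ gives
$$(\nabla\phi(x+h)-\nabla\phi(x))^Th\le\frac{\nabla\phi(x)^Th}{4\sqrt m}\le\frac{\|h\|_x}4.$$
By (2.2), $\|h\|_x\le1/3$. So the call at $x$ determines $x(\eta')$. Similarly, (1.2) implies $|f(u)-f(x^{(0)})|\le\frac12\|u-x^{(0)}\|_{x^{(0)}}$, and then (4.3), (2.2) and (2.4) show that $x(1/4)\in\mathcal E(x^{(0)})$. It remains to increase $\eta$ from $1/4$ to $m/\epsilon$. □

## 5. A lower bound

**Theorem 5.1.** *Let $1\le k\le m/3600$ and $\Lambda:=\log(1/(240k^2\epsilon))>0$. There are $2^k$ problems in $\mathcal P(k,m)$, with objectives that are maxima of $k$ linear fractions, such that the following holds. Every interior method, on at least half of these problems, has*
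$$f(x^{(t)})>\inf f+\epsilon\quad\text{for all}\quad t<\sqrt{km}\,\Lambda/700.$$

By averaging, a randomly chosen interior method fails in the same way on some problem with probability at least $1/2$. The proof has two ingredients. The objective reveals $k$ signs one after another, and the need to remain feasible limits the speed at which each sign can be uncovered.

### 5.1. The problems

Set $r:=\lfloor m/(3600k)\rfloor$ and $n:=2kr$, so that $1800n\le m$. Let
$$\mathcal S:=[-1,1]^n,\qquad\phi_0(x):=-\sum_{i=1}^n\log(1-x_i^2),\qquad\phi:=225\,\phi_0,\qquad x^{(0)}:=0.$$
The barrier $\phi_0$ is $n$-self-concordant, and so $\phi$ is $m$-self-concordant. We write $|h|_x=\|h\|_x/15$ for the local norm of $\phi_0$.

Split the indices into blocks $K_1,\dots,K_k$ of size $2r$. With $\delta:=4\epsilon$ and $c_j:=1-j/(2k)$, define for each $\tau\in\{\pm1\}^k$
$$z_j(x):=\frac1{4r}\sum_{i\in K_j}(1-\tau_jx_i),\qquad f_\tau(x):=\max_{1\le j\le k}\frac{c_j\,\delta\,z_j(x)}{z_j(x)+\delta}.$$

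**Lemma 5.2.** *The function $f_\tau$ is normalized, pseudo-convex and of rank at most $k$, and $\inf f_\tau\le0$. If $z_l(u)\ge2k\delta$ for some $l\le j$, then $f_\tau(u)>\epsilon$, and $f_\tau(u)$ does not depend on $\tau_{j+1},\dots,\tau_k$.*

**Proof.** If $u-v\in t(\mathcal S-\mathcal S)$, then $|z_j(u)-z_j(v)|\le t$. The function $\delta z/(z+\delta)$ is 1-Lipschitz for $z\ge0$, which gives (1.2). All $z_j$ vanish at one vertex of $\mathcal S$, so $\inf f_\tau=0$. If $z_l(u)\ge2k\delta$, then the $l$th fraction is at least
$$c_l\,\delta\,\frac{2k}{2k+1}\ \ge\ \delta\max\Big\{\frac13,\ c_{l+1}+\frac1{6k^2}\Big\}.\tag{5.1}$$
All later fractions are less than $\delta c_{l+1}$. □

### 5.2. A limit on the speed of interior methods

For a sign vector $\pi=(\pi_1,\dots,\pi_j)$ with $1\le j\le k$, let $\xi(x)$ be the vector of the $2jr$ slacks $1-\pi_lx_i$, where $i\in K_l$ and $l\le j$. With $e_r$ denoting the $r$th elementary symmetric polynomial, we set
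$$p_\pi(x):=-\log e_r(\xi(x)).$$
In the next two lemmas, primes on functions of $x$ denote derivatives along a direction $h$.

**Lemma 5.3.** *The function $p=p_\pi$ satisfies*
$$|p'|\le\sqrt r\,|h|_x,\qquad0\le p''\le|h|_x^2,\qquad|p'''|\le2|h|_x\,p''.$$
*Moreover, $p(u)\le p(x)+\sqrt r$ for all $u\in\mathcal E(x)$.*

**Proof.** Write $\xi_i(x+th)=\xi_i(x)(1+tv_i)$, and note that $\sum_iv_i^2\le|h|_x^2$. The polynomial $e_r$ is hyperbolic with respect to every positive vector [5]. This means that there are real numbers $\mu_1,\dots,\mu_r$ with
$$\prod_{l=1}^r(1+t\mu_l)=\frac{e_r(\xi(x+th))}{e_r(\xi(x))}=\mathbb E\prod_{i\in A}(1+tv_i).$$
Here $A$ is a random set of $r$ indices, chosen with probability proportional to $\prod_{i\in A}\xi_i(x)$. Comparing the coefficients of $t$ and $t^2$ gives
$$\sum_l\mu_l^2=\mathbb E\sum_{i\in A}v_i^2-\operatorname{Var}\Big(\sum_{i\in A}v_i\Big)\le|h|_x^2.$$
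The three estimates now follow from $p'=-\sum\mu_l$, $p''=\sum\mu_l^2$ and $p'''=-2\sum\mu_l^3$.

If $x+h\in\mathcal E(x)$, then $|h|_x\le1/30$. Hence $|h|_y\le1$ for all $y\in[x,x+h]$, and the last claim follows by integration. □

We now show that the feasible set could end just beyond any level set of $p_\pi$, with no effect on the barrier inside that level set.

**Lemma 5.4.** *Let $P>p_\pi(0)$. The open convex set $\{x\in\mathcal S^\circ\mid p_\pi(x)<P+\sqrt r\}$ has an $m$-self-concordant barrier that equals $\phi$ wherever $p_\pi\le P$.*

**Proof.** Define the $C^3$ function $\psi$ by $\psi(t)=0$ for $t\le0$ and $\psi(t)=\sum_{i\ge4}t^i/i$ for $0\le t<1$. Set
$$\ell:=(p_\pi-P)/\sqrt r,\qquad\Phi:=\phi_0+\psi\circ\ell.$$
Then $\Phi$ is convex and tends to infinity at the boundary of the given set. We show that $225\Phi$ is the required barrier. Only points with $0<\ell<1$ need to be checked.

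Let $\omega=1/(1-\ell)$, and let $\psi_1,\psi_2,\psi_3\ge0$ be the first three derivatives of $\psi$ at $\ell$. Then
$$\omega-3\le\psi_1\le\omega,\qquad\omega^2-3\le\psi_2\le\omega^2,\qquad\psi_3\le2\omega^3.$$
Set $R^2:=\Phi''=|h|_x^2+\psi_2(\ell')^2+\psi_1\ell''$. By Lemma 5.3, $(\ell')^2\le|h|_x^2$ and $0\le\ell''\le|h|_x^2$. Therefore,
$$\omega^2(\ell')^2\le3R^2,\qquad\omega\ell''\le3R^2,\qquad\psi_1|\ell'''|\le2|h|_x\psi_1\ell''\le2R^3.$$
It follows that
$$|\Phi'''|\le|\phi_0'''|+\psi_3|\ell'|^3+3\psi_2|\ell'|\ell''+\psi_1|\ell'''|\le(2+6\sqrt3+9\sqrt3+2)R^3\le30R^3.$$
Also, $|\Phi'|\le(\sqrt n+\sqrt3)R\le\sqrt{8n}\,R$. Hence $225\Phi$ is self-concordant with parameter $1800n\le m$. □

**Proposition 5.5.** *For all $\tau$ and $\pi$, the points generated by an interior method on the problem with objective $f_\tau$ satisfy*
$$p_\pi(x^{(t)})<\max_{i<t}p_\pi(x^{(i)})+2\sqrt r\quad\text{for all }t\ge1.\tag{5.2}$$

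**Proof.** Apply Lemma 5.4 with $P=\max_{i<t}p_\pi(x^{(i)})+\sqrt r$. The closure of the smaller set, its barrier and the restriction of $f_\tau$ form another problem in $\mathcal P(k,m)$, with analytic center $0$. By Lemma 5.3, the two barriers agree on $\mathcal E(x^{(i)})$ for all $i<t$. So the method receives the same answers on both problems and chooses the same point $x^{(t)}$. This point must be strictly feasible for the second problem, which is (5.2). □

### 5.3. Proof of Theorem 5.1

We may assume that the method never stops. Say that $x$ *supports* $\pi$ if $p_\pi(x)>0$. We use three facts.

(i) A point that supports an extension of $\pi$ also supports $\pi$, because $e_r$ grows when positive arguments are added.

(ii) No point supports both $(\pi,1)$ and $(\pi,-1)$. Indeed, for one of the two signs, at least $r$ slacks in the new block are at least $1$, and then $e_r\ge1$.

(iii) If $\nu$ of the points $x^{(0)},\dots,x^{(t)}$ support $\pi$, then $p_\pi\le2\nu\sqrt r$ at all of these $t+1$ points. This follows from $p_\pi(0)\le0$ and (5.2).

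Set $q:=\lceil\sqrt r\Lambda/2\rceil$. For a given $\tau$, let $t_j\le\infty$ be the index of the $q$th point that supports $\pi=(\tau_1,\dots,\tau_j)$. Then $q\le t_1\le\dots\le t_k$.

Let $t<t_j$ and $u\in\mathcal E(x^{(t)})$. By (iii) and Lemma 5.3, $p_\pi(u)<r(\Lambda+1)$. We claim that $z_l(u)\ge2k\delta$ for some $l\le j$. Otherwise, the slacks $\xi(u)$ would sum to less than $32rk^2\epsilon$, and so
$$e_r(\xi(u))\le\frac{(32rk^2\epsilon)^r}{r!}\le(32e\,k^2\epsilon)^r<e^{-r(\Lambda+1)},$$
a contradiction. Lemma 5.2 now shows that, for $t<t_j$, we have $f_\tau(x^{(t)})>\epsilon$ and the answer at $x^{(t)}$ does not depend on $\tau_{j+1},\dots,\tau_k$. By induction on $t$, the index $t_j$ and all points up to and including $x^{(t_j)}$ depend only on $\pi$.

Let $j<k$ and $t_j<\infty$. Exactly $q$ of these points support $\pi$. By (i) and (ii), there is a sign $\varsigma(\pi)$ such that at most $q/2$ of them support $(\pi,\varsigma(\pi))$. Consequently,
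$$\tau_{j+1}=\varsigma(\tau_1,\dots,\tau_j)\quad\Longrightarrow\quad t_{j+1}\ge t_j+q/2.\tag{5.3}$$
If $t_j=\infty$, we set $\varsigma(\pi)=1$, and (5.3) is trivial.

Now let $\tau$ be uniformly distributed. The $k-1$ events on the left of (5.3) are independent, and each has probability $1/2$. With probability at least $1/2$, at least $(k-1)/2$ of them occur. In that case, since $r\ge m/(7200k)$,
$$t_k\ge q+\frac{(k-1)q}4\ge\frac{k\sqrt r\,\Lambda}8\ge\frac{\sqrt{km}\,\Lambda}{700}.$$
As $f_\tau(x^{(t)})>\epsilon\ge\inf f_\tau+\epsilon$ for all $t<t_k$, the theorem follows. □

### 5.4. Differentiable objectives

The proof used no property of $f_\tau$ other than Lemma 5.2. We now construct differentiable functions with the same properties. Let $\mu:=\delta^2/(20k^2)$, and let $\tilde f_\tau(x)$ be the solution $t$ of
$$\Gamma(x,t):=\sum_{j=1}^k\kappa_j^2=\mu^2,\qquad\text{where}\quad\kappa_j:=\max\{0,\ c_j\delta z_j(x)-t(z_j(x)+\delta)\}.$$
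The function $\Gamma$ is $C^1$ and convex in $x$, and $\partial\Gamma/\partial t<0$ wherever $\Gamma>0$. It vanishes at $t=f_\tau(x)$ and is at least $\mu^2$ at $t=f_\tau(x)-\mu/\delta$. Hence $\tilde f_\tau$ is well defined, is $C^1$, has rank at most $k$, and satisfies
$$f_\tau-\frac\delta{20k^2}\le\tilde f_\tau<f_\tau,\qquad\nabla\tilde f_\tau=\frac{\sum_j\kappa_j(c_j\delta-\tilde f_\tau)\nabla z_j}{\sum_j\kappa_j(z_j+\delta)}.\tag{5.4}$$
Since $|c_j\delta-\tilde f_\tau|\le\delta$, the function $\tilde f_\tau$ is normalized.

If $\tilde f_\tau(u)<\tilde f_\tau(x)=t$, then $\Gamma(u,t)<\Gamma(x,t)$. By convexity, $\nabla_x\Gamma(x,t)^T(u-x)<0$, and so $\nabla\tilde f_\tau(x)^T(u-x)<0$. This is pseudo-convexity in the classical sense.

Finally, let $z_l(u)\ge2k\delta$. By (5.1) and (5.4), $\tilde f_\tau(u)>\max\{\epsilon,\delta c_{l+1}\}$. All $\kappa_j$ with $j>l$ therefore vanish at the solution, and $\tilde f_\tau(u)$ is determined by the first $l$ terms. Thus Lemma 5.2 and the bound of Theorem 5.1 hold for $\tilde f_\tau$.

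**Proof of Theorem 1.1.** The upper bound is Theorem 4.1 for $k\le m$ and Proposition 4.2 for $k>m$. For the lower bound, apply Theorem 5.1, or its differentiable version, with
$$k'=\min\{k,\lfloor m/3600\rfloor\}\ge\min\{k,m\}/7200$$
in place of $k$. Since $240k'^2\le m^2$ and $\epsilon\le m^{-3}$, we have $\Lambda\ge\frac13\log(1/\epsilon)$. □

## 6. Concluding remarks

For interior methods with local information, and in the range of Theorem 1.1, passing from convex to pseudo-convex objectives of rank $k$ raises the rate $\sqrt m$ by a factor of order $\sqrt{\min\{k,m\}}$. A single fraction costs nothing extra because its rank is two.

The constants in Algorithm 3.1 were chosen to keep the proofs short. They are far too pessimistic for computation, and we have not implemented the method. The lower bound relies on both features of the model. It does not apply to methods that may test infeasible points, nor to methods that are given explicit formulas for the fractions, such as those in [7, 16, 13].
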